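# Sharp Stability and Generalization for Stochastic Recursive Momentum in Convex Stochastic Optimization: The Price of a Large Initial Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

STOchastic Recursive Momentum (STORM) is often started from a large batch, which makes its first gradient estimate accurate and has been suggested to improve generalization. This paper determines, up to a logarithmic factor, how the initial batch size $B$ affects the worst-case stability and generalization error of STORM on convex, Lipschitz and smooth losses. With $n$ samples, $T$ iterations, step size $\eta$ and momentum parameter $\beta\ge\eta$, we obtain three results. (1) For $\eta\le\beta^2/4$, STORM is as stable as SGD, whatever the initial batch. Above a constant multiple of this threshold, its stability can jump by a polynomial factor. (2) Above the threshold, a larger initial batch is harmful. For $\eta=\beta=T^{-1/2}$ and $\log^6 n\ll T\ll n$, the stability is $\tilde\Theta\big(\frac{B+T}{nT^{1/4}}\big)$ and the generalization error is $\tilde\Theta\big(\frac{B+T}{n\sqrt T}\big)$. (3) Excess risk $O(1/\sqrt n)$ is reached in $n$ iterations, improving the known $n^{5/2}$. For other parameters, STORM learns from a small initial batch, while its excess risk can diverge if it starts from the exact empirical gradient.

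## 1 Introduction

STORM [1] reduces the variance of stochastic gradients by evaluating each sampled loss at two consecutive iterates. The same estimator underlies COVER [2] and SVMR [3] for two-level and $K$-level problems.

Pan et al. [4] studied the generalization of these algorithms through uniform stability. Their bound for STORM is the $\eta T/n$ bound of SGD [5] plus the accumulated error of the estimator. The extra term is at least of order $\eta T\sqrt\beta$ and does not decrease with $n$. It leads to $T\asymp n^{5/2}$ iterations for excess risk $O(1/\sqrt n)$. From their upper bounds and experiments, they conclude that the variance of an estimator may reduce stability, and that a larger initial batch improves generalization.

Upper bounds cannot establish either effect. Moreover, a large initial batch has a second consequence: it shows the algorithm many samples that it would otherwise never have read. We therefore ask two questions.

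*When is STORM really less stable than SGD? What does the initial batch do to its generalization?*

Both answers are expressed through
$$p=\min\Big\{1,\frac{B+T}{n}\Big\},\qquad \Delta^2=\frac{\eta^3}{\beta^2}+\frac{\eta^4T}{\beta}.$$
Here $p$ bounds the fraction of the data that is read, and $\Delta$ measures the displacement caused by noise in the correction term. Our contributions are as follows.

- We locate a phase transition at $\eta\asymp\beta^2$. Below it, stability and generalization error are both $\Theta(\eta T/n)$. The stable side is the side of large $\beta$, where the estimator reduces variance least.
- Above the transition, the stability is $\tilde\Theta(\eta T/n+p\Delta)$ and the generalization error is $\tilde\Theta(\eta T/n+p\min\{\Delta,\Delta^2\})$. Both additional terms grow linearly with the initial batch.
- We show that $T=n$ iterations give the optimal excess risk for every $B$. We also give parameters for which the initial batch alone decides whether the worst-case excess risk vanishes or diverges.

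## 2 Related Work

**Algorithmic stability and generalization.** Uniform stability is due to Bousquet and Elisseeff [6]. Hardt et al. [5] proved the $\eta T/n$ bound for SGD on smooth convex losses. The closest work to ours is [4], which follows the compositional analysis of Yang et al. [7] and gives upper bounds only. Lei, Wang and Yuan recently proved stability bounds for SGD with Polyak or Nesterov momentum [8] and for SVRG and SAGA [9]. Those estimators do not accumulate same-sample gradient differences, which cause the instability found here. Attia and Koren [10] showed that Nesterov's method can amplify perturbations exponentially. Their mechanism is deterministic, while ours is driven by sampling noise.

**Overfitting in stochastic convex optimization.** Lower bounds for gradient methods on nonsmooth losses record the training set in the iterate and then steer toward a direction that is bad on unseen samples [11, 12, 13]. We borrow this strategy. On smooth losses SGD cannot be steered in this way, so the main task is to make STORM amplify a very weak signal.

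**Recursive gradient estimators.** The norm inequality in Lemma 1 comes from the analysis of SARAH [14]. Shifting the iterate by a multiple of the estimation error is a familiar device in momentum analyses. Jiang et al. [15] use it for STORM, and they prove optimal convex convergence rates with a fresh-sample oracle. They do not study stability or the reuse of a finite training set.

## 3 Preliminaries and Warm Up

### 3.1 The Problem and the Algorithm

Let $F(x)=\mathbb E_\nu f_\nu(x)$ on $\mathbb R^d$. Let $S=(\nu_1,\dots,\nu_n)$ be an i.i.d. sample and $F_S=\frac1n\sum_jf_{\nu_j}$. We write $S^k$ for $S$ with its $k$-th entry replaced.

**Assumption 1.** Every $f_\nu$ is convex, $1$-Lipschitz and $1$-smooth.

The unit constants are a normalization. For $L_f$-Lipschitz and $L$-smooth losses, replace $\eta$ by $\eta L$, multiply distances by $L_f/L$, and multiply risks by $L_f^2/L$.

STORM starts at $x_0=0$. Its initial estimator $v_0$ is the average gradient over a uniformly random set of $B$ positions, $1\le B\le n$. It then draws independent uniform positions $j_1,j_2,\dots\in[n]$ and sets
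$$x_{t+1}=x_t-\eta v_t,\qquad v_{t+1}=\nabla f_{\nu_{j_{t+1}}}(x_{t+1})+(1-\beta)\big(v_t-\nabla f_{\nu_{j_{t+1}}}(x_t)\big).$$

### 3.2 Stability, Generalization Error and Excess Risk

**Definition 1 (Worst-case stability and generalization error).** For given $n,T,B,\eta,\beta$, let
$$\mathrm{Stab}=\sup\mathbb E_A\|x_T(S)-x_T(S^k)\|,\qquad \mathrm{Gen}=\sup\mathbb E_{S,A}[F(x_T)-F_S(x_T)].$$
Both suprema range over all dimensions and all losses satisfying Assumption 1. The first also ranges over neighbouring datasets, with the same sampled positions in both runs. The second also ranges over data distributions.

Thus $\mathrm{Stab}$ is the best possible constant in the uniform stability of [4]. Excess risk is measured at $\bar x=\frac1T\sum_{t=1}^Tx_t$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Our upper bounds assume
$$\eta\le\min\{\beta,1/2\},\qquad \beta\le1,\qquad \eta T\ge1.\tag{1}$$
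This includes the choice $\eta=\beta$ of [4]. Our lower bounds in the unstable phase assume, for a large absolute constant $C_0$,
$$C_0\beta^2\le\eta\le\beta,\qquad \frac{C_0\log^3n}{\eta}\le T\le\frac n{C_0}.\tag{2}$$

### 3.3 Two First Observations

The algorithm in [4] also projects $v_t$ onto the unit ball. Under Assumption 1 the two versions coincide.

**Lemma 1.** If $\eta\le2$, then $\|v_t\|\le1$ for every sequence of sampled losses.

*Proof.* Let $f$ be the loss sampled at time $t+1$ and let $g=\nabla f(x_{t+1})-\nabla f(x_t)$. Co-coercivity gives $\|g\|^2\le\langle g,x_{t+1}-x_t\rangle=-\eta\langle g,v_t\rangle$. Hence $\|v_t+g\|\le\|v_t\|$. Now use $v_{t+1}=(1-\beta)(v_t+g)+\beta\nabla f(x_{t+1})$. ∎

Next, take $f_\nu(x)=\nu x$ with a uniform sign $\nu$. Then $\mathbb E_Ax_T=-\frac{\eta T}n\sum_j\nu_j$, and the generalization error is $\eta T/n$. Since stability bounds the generalization error of $1$-Lipschitz losses [5],
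$$\eta T/n\le\mathrm{Gen}\le\mathrm{Stab}.\tag{3}$$

## 4 Stability and Generalization

### 4.1 The Stable Phase

**Theorem 1 (Stability and Generalization, Stable Phase).** Assume (1) and $\eta\le\beta^2/4$. Then for every $B$,
$$\mathrm{Stab}\asymp\mathrm{Gen}\asymp\frac{\eta T}{n}.$$

**Remark 1.** In this phase the estimator term of [4, Theorem 2] can be removed, for any number of passes over the data. The initial batch does not affect the order of either quantity.

### 4.2 The Unstable Phase

**Stability Results.**

**Theorem 2 (Stability).** Under (1),
$$\mathrm{Stab}\lesssim\frac{\eta T}n+p\Delta.$$
Under (2), for every $B$,
$$\mathrm{Stab}\gtrsim\frac{\eta T}n+\frac{p\Delta}{\sqrt{\log n}}.$$

**Remark 2.** The transition is abrupt. Take $T=\lfloor n/C_0\rfloor$ and $\eta=n^{-1/2}$. The stability is $\Theta(n^{-1/2})$ for $\beta\ge2n^{-1/4}$. It is $\tilde\Theta((n\beta)^{-1/2})$ for $n^{-1/2}\le\beta\le n^{-1/4}/\sqrt{C_0}$. Dividing $\beta$ by a constant therefore changes the stability from $n^{-1/2}$ to $n^{-3/8}$, and further variance reduction makes it worse.

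**Remark 3.** The threshold has a simple interpretation. A gradient difference $g$ between two runs reduces their squared distance by at least a multiple of $\eta\|g\|^2$. The noise of the correction stays in the estimator for $1/\beta$ steps and can add $(\eta/\beta)^2\|g\|^2$. The second effect can dominate when $\eta\gg\beta^2$. A perturbation of size $1/B$ is then amplified as far as a perturbation of size one, so what matters is the probability that the changed sample is read.

**Generalization Results.**

**Theorem 3 (Generalization Error).** Under (1),
$$\mathrm{Gen}\lesssim\frac{\eta T}n+p\min\{\Delta,\Delta^2\}.$$
Under (2), for every $B$,
$$\mathrm{Gen}\gtrsim\frac{\eta T}n+\frac{p\min\{\Delta,\Delta^2\}}{\log n}.$$

**Remark 4.** For $\eta=\beta=T^{-1/2}$ and $C_0^2\log^6n\le T\le n/C_0$, the two theorems give
$$\mathrm{Stab}=\tilde\Theta\Big(\frac{B+T}{nT^{1/4}}\Big),\qquad\mathrm{Gen}=\tilde\Theta\Big(\frac{B+T}{n\sqrt T}\Big).$$
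The bound of [4] is of order $T^{1/4}$ here. An initial batch of size at most $T$ costs nothing. A full initial batch multiplies the worst-case generalization error by $n/T$, up to a logarithm. This is compatible with the optimization bounds and experiments of [4], but it shows that their recommendation cannot hold over the whole problem class.

**Theorem 4 (Excess Risk).** Under (1), for every fixed $u$,
$$\mathbb E F(\bar x)-F(u)\lesssim\frac{1+\|u\|^2}{\eta T}+\eta+\frac{\eta T}n+p\Delta^2.$$
Under (2) with $B=n$, there is a problem satisfying Assumption 1 for which
$$\mathbb EF(\bar x)-F(0)\ge\Omega\big(\min\{D,D^2\}\big)-\frac1n,\qquad D=\frac{\eta^2\sqrt{T/\beta}}{\log^{3/2}n}.$$

**Remark 5.** Take $T=n$, $\eta=n^{-1/2}$, any $\beta\in[\eta,1]$ and any $B$. Then $\Delta^2\le2\eta$, so the excess risk is $O(1/\sqrt n)$ whenever $F$ has a minimizer of bounded norm. For $\beta\ll n^{-1/4}$, Remark 2 shows that the usual bound $\mathrm{Gen}\le\mathrm{Stab}$ cannot give this rate.

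**Remark 6.** Take $\eta=\beta=n^{-1/10}$ and $T=\lceil\sqrt n\rceil$. For every $B\le n^{7/10}$, the excess risk over any bounded comparator is $O(n^{-1/10})$. For $B=n$, the risk of the output can exceed that of the starting point by $\tilde\Omega(n^{1/10})$.

**Remark 7.** COVER and SVMR reduce to STORM when the innermost level is the loss and all other levels are the identity. Our lower bounds therefore hold for these algorithms with any number of levels.

## 5 Conclusion

We have determined the worst-case stability and generalization error of STORM on smooth convex losses, up to a logarithmic factor, on both sides of a transition at $\eta\asymp\beta^2$. Below it, STORM behaves like SGD. Above it, the correction term amplifies small perturbations, and both quantities grow with the initial batch.

The lower bounds concern $T\le n/C_0$ and high dimension: linear in $n$ for stability, and exponential in a power of $n$ for generalization. The range $\eta>\beta$ and matching upper bounds for several levels are not treated here.

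## Appendix A. Summary of Results

| Quantity | Upper bound in [4] | Stable phase | Unstable phase (2) |
|---|---|---|---|
| Stability | $\eta T/n+\eta T\sqrt\beta+\cdots$ | $\Theta(\eta T/n)$ | $\tilde\Theta(\eta T/n+p\Delta)$ |
| Generalization error | the same | $\Theta(\eta T/n)$ | $\tilde\Theta(\eta T/n+p\min\{\Delta,\Delta^2\})$ |
| Iterations for excess risk $O(n^{-1/2})$ | $O(n^{5/2})$ | $O(n)$ | $O(n)$ |

## Appendix B. Useful Lemmas

Throughout the appendices, $a=1-\beta$. In Appendices B and C we assume (1), so that $r:=\eta/\beta\le1$ and $1/\beta\le T$. Put
$$\mathcal N_j=\nabla f_{\nu_j}-\nabla F_S,\qquad g_t=\nabla F_S(x_t),\qquad e_t=v_t-g_t.$$
STORM then reads
$$x_{t+1}=x_t-\eta(g_t+e_t),\qquad e_{t+1}=ae_t+\mathcal N_{j_{t+1}}(x_{t+1})-a\mathcal N_{j_{t+1}}(x_t).\tag{4}$$
Since $x_{t+1}$ is determined before $j_{t+1}$ is drawn, the noise in (4) is conditionally centered. By Lemma 1, its second moment is at most $(\beta+\eta)^2\le4\beta^2$.

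**Lemma 2.** Start STORM from any state with $\|v\|\le1$, and let $q_t=\frac1n\sum_j\|\nabla f_{\nu_j}(x_{t+1})-\nabla f_{\nu_j}(x_t)\|^2$. Summing over at most $T$ steps,
$$\sum_t\mathbb E\|e_t\|^2\le\frac4\beta+4\beta T,\qquad\sum_t\mathbb Eq_t\le9\eta(1+\eta\beta T).$$

*Proof.* The first bound follows from $\mathbb E\|e_{t+1}\|^2\le a\mathbb E\|e_t\|^2+4\beta^2$ and the initial bound $\|e\|\le2$. For the second, co-coercivity gives
$$q_t\le\langle g_{t+1}-g_t,x_{t+1}-x_t\rangle=\frac\eta2\big(\|g_t\|^2-\|g_{t+1}\|^2+\|g_{t+1}-g_t\|^2\big)-\eta\langle g_{t+1}-g_t,e_t\rangle.$$
We have $\|g_{t+1}-g_t\|^2\le q_t$, and the last term is at most $q_t/4+\eta^2\|e_t\|^2$. Since $\eta\le1/2$,
$$q_t\le\eta(\|g_t\|^2-\|g_{t+1}\|^2)+2\eta^2\|e_t\|^2.$$
Sum over $t$ and use $\eta\le\beta$. ∎

**Lemma 3.** Let two states $(x,e)$ and $(x',e')$ each take a step of the form
$$x^+=x-\eta(\nabla F_S(x)+e),\qquad e^+=ae+\text{centered noise},$$
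and let $\xi$ be the difference of the two noises. Put $d=x-x'$, $\zeta=e-e'$, and
$$W=\|d-r\zeta\|^2+r^2\|\zeta\|^2,\qquad\sigma^2=\frac1n\sum_j\|\mathcal N_j(x)-\mathcal N_j(x')\|^2.$$
Then $\|d\|^2\le2W$, $\sigma^2\le W/2$, and
$$\mathbb EW^+\le W-2\eta\sigma^2+2r^2\mathbb E\|\xi\|^2.$$

*Proof.* The first inequality follows from $d=(d-r\zeta)+r\zeta$. Let $w=\nabla F_S(x)-\nabla F_S(x')$. Averaging co-coercivity over the sample gives $\langle w,d\rangle\ge\|w\|^2+\sigma^2$. In particular $\sigma^2\le\|d\|^2/4\le W/2$.

Since $d^+-r\zeta^+=d-r\zeta-\eta w-r\xi$,
$$\mathbb E\|d^+-r\zeta^+\|^2=\|d-r\zeta\|^2-2\eta\langle w,d\rangle+2\eta r\langle w,\zeta\rangle+\eta^2\|w\|^2+r^2\mathbb E\|\xi\|^2.$$
Use $2\eta r\langle w,\zeta\rangle\le\eta\|w\|^2+\beta r^2\|\zeta\|^2$. Then add $r^2$ times the inequality $\mathbb E\|\zeta^+\|^2\le(1-\beta)\|\zeta\|^2+\mathbb E\|\xi\|^2$. ∎

We compare STORM with a *reference process*, in which the gradient difference in the correction is computed exactly:
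$$\tilde x_{t+1}=\tilde x_t-\eta(\nabla F_S(\tilde x_t)+\tilde e_t),\qquad\tilde e_{t+1}=a\tilde e_t+\beta\mathcal N_{j_{t+1}}(\tilde x_t).$$

**Lemma 4.** The following bounds hold after at most $T$ steps with shared sampled positions.

(i) If STORM and the reference process start from the same state with $\|v\|\le1$, then $\mathbb E\|x_t-\tilde x_t\|^2\le72\Delta^2$.

(ii) If reference processes on $S$ and $S^k$ start from $(x,e)$ and $(x,e')$, then $\mathbb E\|\tilde x_t-\tilde x_t'\|\lesssim r\|e-e'\|+\eta T/n$.

*Proof.* (i) With $j=j_{t+1}$, the difference of the noises is
$$\xi=\beta\big(\mathcal N_j(x_t)-\mathcal N_j(\tilde x_t)\big)+\mathcal N_j(x_{t+1})-\mathcal N_j(x_t).$$
Its conditional second moment is at most $2\beta^2\sigma_t^2+2q_t$. Lemma 3 and $\eta\le1/2$ give $\mathbb EW_{t+1}\le\mathbb EW_t+4r^2\mathbb Eq_t$. Apply Lemma 2, noting that $\Delta^2=r^2\eta(1+\eta\beta T)$.

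(ii) For two reference processes on the same dataset, $\mathbb E\|\xi\|^2=\beta^2\sigma^2$. So $W$ is a supermartingale, and the expected final distance is $O(\|d\|+r\|\zeta\|)$ in terms of the starting differences.

Now pass from $S^k$ to $S$ through hybrid runs that use $S^k$ up to some step and $S$ afterwards. Consecutive hybrids first differ in a single step, after which $\|d\|\le2\eta/n$ and $\mathbb E\|\zeta\|\le4\beta/n$. Each step therefore contributes $O(\eta/n)$. Changing the starting state contributes $O(r\|e-e'\|)$. ∎

**Lemma 5 (Interpolation).** Suppose finitely many triples $(x_k,g_k,f_k)$ satisfy $\|g_k\|\le1$ and
$$f_k-f_l-\langle g_l,x_k-x_l\rangle-\tfrac12\|g_k-g_l\|^2\ge0\quad\text{for all }k,l.\tag{5}$$
Then some convex, $1$-smooth and $1$-Lipschitz function has value $f_k$ and gradient $g_k$ at every $x_k$. Conversely, the values and gradients of any convex $1$-smooth function satisfy (5).

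*Proof.* Without the Lipschitz requirement this is [16, Theorem 4]. Replace its interpolant $f$ by $\inf_{x'}\{f(x')+\|x-x'\|\}$. This restricts the $1$-strongly convex conjugate of $f$ to the unit ball. The result is $1$-smooth and $1$-Lipschitz, and it keeps the value and gradient wherever $\|\nabla f\|\le1$. ∎

## Appendix C. Upper Bounds

**Proof of Theorem 1.** Consider two STORM runs on $S$ that share $x_s$ but have different estimators $v_s,v_s'$. In Lemma 3, the conditional second moment of $\xi$ is at most $2\sigma_{t+1}^2+2\sigma_t^2$. Since $4r^2\le\eta$, the expectation of $W_t-\eta\sigma_t^2$ is nonincreasing. This quantity is at least $W_t/2$, so
$$\mathbb E\|x_T-x_T'\|\lesssim r\|v_s-v_s'\|.$$

Use hybrid runs that compute the estimator from $S^k$ before time $s$ and from $S$ afterwards. Lemma 1 applies to all of them. Consecutive hybrids share $x_s$ and first differ in $v_s$. The expected difference is at most $2/n$ for $s=0$, and at most $2(\beta+\eta)/n$ for $s\ge1$. Hence
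$$\mathrm{Stab}\lesssim r(1+\beta T)/n\lesssim\eta T/n.$$
Inequality (3) completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Let $s$ be the first time position $k$ is used, with $s=0$ for the initial batch. The outputs agree unless $s<T$, which has probability at most $p$.

At time $s$ the two runs share $x_s$, and
$$\mathbb E\big[\|e_s-e_s'\|\mathbf 1_{s<T}\big]\le\frac2n+\frac Bn\cdot\frac2B+\frac Tn\cdot4\beta.$$
Condition on the history through time $s$ and start a reference process from each state. By Lemma 4, the conditional expected distance of the outputs is $O(\Delta+r\|e_s-e_s'\|+\eta T/n)$. Taking expectations proves the bound. ∎

**Proof of the upper bound in Theorem 3.** The bound with $p\Delta$ follows from (3) and Theorem 2. We prove the bound with $p\Delta^2$ for each iterate $x=x_t$, $t\le T$.

Let $\tilde x$ and $\tilde x^k$ be the corresponding reference iterates on $S$ and $S^k$, initialized as STORM is. Here the replacement sample is independent of $S$. Lemma 4(ii) gives $\mathbb E\|\tilde x-\tilde x^k\|\lesssim\eta T/n$.

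Let $U$ be the set of positions used. It is independent of $S$, and $|U|\le pn$. Put $H_k=F-f_{\nu_k}$, whose gradient is bounded by $2$ and is $2$-Lipschitz. Positions outside $U$ contribute zero in expectation, so
$$\mathbb E[F(x)-F_S(x)]\le\frac1n\mathbb E\sum_{k\in U}H_k(\tilde x)+\mathbb E\langle G,x-\tilde x\rangle+p\,\mathbb E\|x-\tilde x\|^2,\qquad G=\frac1n\sum_{k\in U}\nabla H_k(\tilde x).$$

The last term is $O(p\Delta^2)$. In the first term, replacing $\tilde x$ by $\tilde x^k$ makes the $k$-th summand centered, so this term is $O(\eta T/n)$.

Make the same replacement in each off-diagonal term $\langle\nabla H_j(\tilde x),\nabla H_k(\tilde x)\rangle$ of $\|G\|^2$, as in the second-moment argument of [6]. The term becomes centered and changes by at most $8\|\tilde x-\tilde x^k\|$. For each $k$ there are at most $pn$ choices of $j$. Therefore
$$\mathbb E\|G\|^2\lesssim\frac pn+p\frac{\eta T}n\lesssim p\frac{\eta T}{n}.$$
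By Cauchy–Schwarz, the middle term is $O(\Delta\sqrt{p\eta T/n})=O(p\Delta^2+\eta T/n)$. ∎

**Proof of the upper bound in Theorem 4.** Let $\psi_t=x_t-u-re_t$ and $c_t=\mathbb E\langle g_t,e_t\rangle$. By (4) and convexity,
$$\mathbb E\|\psi_{t+1}\|^2\le\mathbb E\|\psi_t\|^2-2\eta\,\mathbb E[F_S(x_t)-F_S(u)]+2\eta rc_t+5\eta^2.$$
Moreover $c_0=0$ and $c_{t+1}=ac_t+a\mathbb E\langle g_{t+1}-g_t,e_t\rangle$. By Lemma 2,
$$2\eta r\sum_{t<T}c_t\le r^2\sum_{t<T}\mathbb E\big[q_t/\eta+\eta\|e_t\|^2\big]\lesssim r^2(1+\eta\beta T)\le1+\eta^2T.$$
It follows that
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[F_S(x_t)-F_S(u)]\lesssim\frac{1+\|u\|^2}{\eta T}+\eta.$$
Shifting the range to $1,\dots,T$ costs at most $\eta$. Add the generalization bound for each $x_t$ and use the convexity of $F$. ∎

## Appendix D. Lower Bounds

Assume (2), and put $\Lambda=\log n$ and $c=1/20$. We first choose a small constant $\kappa$, then a constant $C_1\ge1$, and finally $C_0$. No implied constant depends on $C_0$, and those in $O(\kappa\,\cdot)$ do not depend on $\kappa$. Condition (2) makes $n$, $1/\beta$ and $\eta T/\Lambda^3$ at least $C_0$. Auxiliary symbols are local to this appendix.

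### D.1 A Convex Amplifier

Samples are *identities* $i\in[N]$, with $N$ even. There are three groups of variables:

- a *clock* $z\in\mathbb R$;
- *flags* $\phi\in\mathbb R^N$;
- a vector $y=(y_{[0]},y_{[1]},\dots,y_{[N]})$, with a *seed* $y_{[0]}\in\mathbb R$ and *blocks* $y_{[i]}\in\mathbb R^2$.

The gradient of loss $i$ in block $i$ will be proportional to $\|y\|$, and its direction will rotate with the clock. The correction term then pushes $y$ into a new block at most steps. The flags switch this effect off for samples that have already been drawn.

Set
$$M=\lceil40\Lambda\rceil,\qquad\tau=2\Big\lfloor\frac T{2M}\Big\rfloor,\qquad\delta^2=\frac{C_1\beta^2}{\eta^2\tau}\le1,\qquad\vartheta=\frac{c\eta}4.$$
We use one of two clocks:

- **Clock I:** $\mu=1$, $b_i=(-1)^i$, $\rho=c\eta\sqrt\beta$.
- **Clock II:** $\mu=1/(\eta T)$, $b_i=1$, $\rho=c\eta\sqrt\mu$.

In both cases $\rho\le\vartheta\le\beta$. The amplification level $Y=\rho/\delta$ satisfies $Y\le\eta\sqrt\tau$ and
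$$Y^2\asymp\frac{\eta^4T}{\beta\Lambda}\ \ \text{(Clock I)},\qquad Y^2\asymp\frac{\eta^3}{\beta^2\Lambda}\ \ \text{(Clock II)}.\tag{6}$$
For Theorems 2 and 3 we choose the clock with the larger $Y$, so that $Y\asymp\Delta/\sqrt\Lambda$.

Let $h(u)=u^2/2$ for $|u|\le1$ and $h(u)=|u|-1/2$ otherwise. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix a smooth nondecreasing $R:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. With $\mathbf d(\theta)=(\cos\theta,\sin\theta)$, define
$$\Psi(\theta,r,s,\varphi)=\chi(\varphi)\,\chi\Big(\frac{\|s\|}{R(r)}\Big)R(r)\,\langle\mathbf d(\theta),s\rangle\qquad(r>0,\ s\in\mathbb R^2),$$
and $\Psi=0$ for $r=0$. The losses are
$$f_i=c\Big[\frac{\mu z^2}2+b_iz+h(\phi_i)-2\phi_i+A_i(z,\phi,y)\Big],$$
where
$$A_i=h(\delta\|y\|)+h(\|y_{[i]}\|)+\kappa\rho^2\,\Psi\Big(\frac{\sqrt\mu z}\rho,\frac{\delta\|y\|}\rho,\frac{y_{[i]}}\rho,\frac{\phi_i}\vartheta\Big).$$

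**Lemma 6.** The function $\mu z^2/4+h(\phi_i)/2+A_i$ is convex and $6$-smooth. At $y=0$, both $A_i$ and its gradient vanish.

*Proof.* The map $(R,s)\mapsto\chi(\|s\|/R)Rs$ is smooth for $R>0$, homogeneous of degree two, and zero for $\|s\|\ge R$. Its derivatives of order $k\le2$ are therefore $O(R^{2-k})$. Hence $\Psi$ is $C^1$, its gradient is $O(\min\{r,1\})$, and its Hessian is bounded on $r>0$. This gives the second claim.

For the first claim, consider
$$\Phi(\zeta,r,s,\varphi)=\frac{\zeta^2}4+\frac{h(\varphi)}2+h(r)+h(\|s\|)+\kappa\rho^2\Psi\Big(\frac\zeta\rho,\frac r\rho,\frac s\rho,\frac\varphi\vartheta\Big).$$
The last term has Hessian $O(\kappa)$. This Hessian vanishes unless $\|s\|\le2\rho$ and $|\varphi|\le\vartheta$, and its $r$-row vanishes unless $r\le2\rho$. Where it is nonzero, the other terms have curvature at least $1/2$ in the variables concerned. For small $\kappa$, we therefore have $0\preceq\nabla^2\Phi\preceq2I$ almost everywhere. Also $0\le\partial_r\Phi\le2r$.

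Compose $\Phi$ with $(z,\phi,y)\mapsto(\sqrt\mu z,\delta\|y\|,y_{[i]},\phi_i)$, whose Jacobian $J$ satisfies $\|J\|^2\le2$. For $y\ne0$, the Hessian of the composition is
$$J^\top\nabla^2\Phi\,J+\frac{\delta\,\partial_r\Phi}{\|y\|}\Big(I_y-\frac{yy^\top}{\|y\|^2}\Big),$$
which lies between $0$ and $6I$. Continuity of the gradient extends the conclusion across $y=0$. ∎

### D.2 The Dynamics of the Amplifier

An *amplifier run* is the STORM recursion for these losses on $n$ distinct identities, where we allow arbitrary additional terms in the seed component of the gradients. Write $i_t$ for the identity drawn at time $t\ge1$. The initial batch does not count as a draw.

Let $\ell=\lceil1/\beta\rceil$. Time $t$ is a *quick repeat* if $i_t$ was also drawn in the preceding $\ell$ steps, and $Q$ denotes the number of quick repeats. Time $t$ is *good* if $i_t$ is drawn only once in $1,\dots,T$ and, when $B<16/\beta$, is not in the initial batch.

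**Lemma 7 (Flags).** Flags are nonnegative and nondecreasing. Block $i$ is zero up to and including the time of the first draw of $i$. Moreover, at both $x_{t-1}$ and $x_t$:

(i) if $t$ is not a quick repeat, the derivatives of $\Psi$ in $\theta$ and $r$ vanish in the loss $f_{i_t}$;

(ii) if $t$ is good, then $\chi(\phi_{i_t}/\vartheta)=1$.

*Proof.* Let $v^\phi_t$ be the estimator component for flag $i$. Initially it is $0$ or $-2c/B$. It is multiplied by $a$ when $i$ is not drawn. If $i$ is drawn at time $t$ and $v^\phi_{t-1}\le0$, then
$$\begin{aligned}v^\phi_t&=av^\phi_{t-1}+c\big[h'(\phi_{i,t})-ah'(\phi_{i,t-1})-2\beta\big]+O(\kappa\rho)\\&\le a(1-c\eta)v^\phi_{t-1}-c\beta+O(\kappa\rho)\le-c\beta/2.\end{aligned}$$
So the flag never decreases, and $\ell$ steps after a draw it is at least $\frac{c\eta}2(1-a^\ell)\ge\vartheta$.

The initial $y$-gradients vanish in all blocks. The gradient in block $i$ of any other loss is a multiple of $y_{[i]}$. Thus block $i$ stays zero through its first draw.

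If $t$ is not a quick repeat, then either the block is zero at both points or the flag is at least $\vartheta$ at both points. This proves (i). Until its first draw, a flag is zero for an identity outside the initial batch. For an identity in the batch it is at most $2c\eta/(\beta B)$, which is at most $\vartheta/2$ when $B\ge16/\beta$. This proves (ii). ∎

Split the last $M\tau$ times into consecutive intervals $I_1,\dots,I_M$ of length $\tau$, and let $J_k$ be the first half of $I_k$. The interval $I_1$ starts by time $2M+1\le\tau$. Put $\theta_t=\sqrt\mu z_t/\rho$.

Under Clock I, call a dataset *balanced* if the fraction of its identities with $b_i=1$ lies in $[\frac14,\frac34]$. Under Clock II every dataset counts as balanced.

**Lemma 8 (Clock).** Every amplifier run satisfies $\mu|z_t|\le2$. For a balanced dataset, there is an event $\mathcal E$ of probability at least $1-1/n$, not depending on the seed terms, on which $Q\lesssim\Lambda/\beta$ and
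$$\sum_{s\in J_k,\ s\text{ good}}\sin^2(\theta_s-\theta_{s-1})\ge\frac{c_1\tau}8\qquad(2\le k\le M).\tag{7}$$
Here $c_1>0$ is absolute.

*Proof.* Let $E_t=v^z_t-c\mu z_t$ and $\gamma=c\eta\mu$. Then
$$z_{t+1}=(1-\gamma)z_t-\eta E_t,\qquad E_t=aE_{t-1}+c\beta b_{i_t}+o_t.\tag{8}$$
The term $o_t$ comes from $\Psi$. It is $O(\kappa\sqrt\mu\rho)$, and it vanishes except at quick repeats. Hence $|E_t|\le2c$, and so $c\mu|z_t|\le2c$.

Let $z^*_t$ solve (8) with $o_t=0$, and put $X_t=\sqrt\mu(z_t^*-z^*_{t-1})/\rho$. Removing $o_t$ changes $E_t$ and $c\mu z_t$ by $O(\kappa\sqrt\mu\rho/\beta)$. Therefore
$$|\theta_t-\theta_{t-1}-X_t|=O(\kappa\eta\mu/\beta)=O(\kappa).\tag{9}$$

Condition on the initial batch. We claim that $\mathbb E\sin^2X_t\ge c_1$ for $t>\tau$. Under Clock II, $X_t=-(1-c/T)^{t-1}\in[-1,-\frac12]$, so the claim holds.

Under Clock I, $X_t$ is affine in the independent signs $b_{i_s}$. The coefficient of $b_{i_{t-1-k}}$ is
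$$-\sqrt\beta\Big[a^k-\gamma\sum_{l<k}(1-\gamma)^{k-1-l}a^l\Big].$$
For $0\le k\le1/(2\beta)$, its absolute value lies in $[\sqrt\beta/4,\sqrt\beta]$. The characteristic function of each sign has squared modulus at most $1-\frac34\sin^2u$ at $u$. The characteristic function of $X_t$ at $2$ thus has modulus at most $(1-\Omega(\beta))^{1/(4\beta)}$, which is bounded away from $1$. Since $\sin^2X=(1-\cos2X)/2$, the claim follows.

A given time fails to be good with probability at most $T/n+16/(\beta n)\le2/C_0$. Hence
$$Z_k=\sum_{s\in J_k}\big(\sin^2X_s-\mathbf 1[s\text{ not good}]\big)$$
has mean at least $c_1\tau/3$. The absolute values of the coefficients above sum to at most $2/\sqrt\beta$. Changing one draw also changes the status of at most three times. So one draw changes $Z_k$ by $O(\beta^{-1/2})$, and McDiarmid's inequality gives
$$\mathbb P(Z_k<c_1\tau/4)\le\exp\big(-\Omega(\beta\tau^2/T)\big)\le n^{-3}.$$
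Together with (9), this yields (7) for small $\kappa$.

Finally, $Q$ is stochastically dominated by a binomial variable with parameters $T$ and $\ell/n$. A Chernoff bound gives $Q\lesssim\Lambda/\beta$ except with probability $n^{-3}$. Take a union bound. ∎

Now consider one coordinate $u$ of $y$. If $u$ is not in block $i$, then $\partial_uf_i=(\lambda(x)+\omega_i(x))u$. The coefficient $\lambda\in[0,\delta^2]$ comes from $h(\delta\|y\|)$ and is common to all samples. The coefficient $\omega_i$ comes from $\partial_r\Psi$ and satisfies $|\omega_i|\le\delta^2$.

Put $E^u_t=v_t^u-\lambda(x_t)u_t$. While $u$ receives no seed term and its block is not drawn,
$$u_{t+1}=u_t-\eta E^u_t-\eta\lambda(x_t)u_t,\qquad E^u_t=aE^u_{t-1}+\omega_{i_t}(x_t)u_t-a\omega_{i_t}(x_{t-1})u_{t-1}.\tag{10}$$
We regard (10) as a linear system whose coefficients are fixed by the run.

**Lemma 9 (Response).** On $\mathcal E$, start (10) at time $s$ with $u_s=0$ or $E^u_s=0$. Let $\hat u_t=u_s-\frac\eta\beta(1-a^{t-s})E_s^u$. Then
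$$|u_t-\hat u_t|\le|\hat u_t|/3\qquad\text{for } s\le t\le\min\{s+4\tau,T\}.$$

*Proof.* By Lemma 7, the $\omega$-terms occur only at quick repeats. Hence
$$|u_t-\hat u_t|\le\Big(4\tau\eta\delta^2+2Q\delta^2\frac\eta\beta\Big)\max_{s\le t'\le t}|u_{t'}|.$$
The bracket is $4C_1\beta^2/\eta+O(C_1\Lambda^2/(\eta T))$, which is at most $1/4$ by (2). This is where the threshold $\eta\ge C_0\beta^2$ is needed. Since $|\hat u_t|$ is nondecreasing, the maximum is at most $\frac43|\hat u_t|$. ∎

**Lemma 10 (Amplification).** Suppose that $\mathcal E$ holds and that, for some $s_0\le T/2$, we have $\|y_t\|\ge n^{-10}$ throughout $[s_0+2\tau,s_0+4\tau]$. Then
$$\|y_t\|\ge Y\quad(t\in I_M),\qquad\Big\|\frac1T\sum_{t=1}^Ty_t\Big\|\gtrsim\frac Y\Lambda.$$

*Proof.* Let $\underline y_k=\min_{t\in I_k}\|y_t\|$ and $R_t=R(\delta\|y_t\|/\rho)$. At a good time $s\in J_k$, block $i_s$ is zero. By Lemma 7, its estimator component becomes
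$$\alpha_s=c\kappa\rho\big[R_s\mathbf d(\theta_s)-aR_{s-1}\mathbf d(\theta_{s-1})\big].$$
Projecting orthogonally to $\mathbf d(\theta_{s-1})$ gives
$$\|\alpha_s\|\ge c\kappa\delta\min\{\underline y_k,Y\}\,|\sin(\theta_s-\theta_{s-1})|.$$

This block is never drawn again, so both of its coordinates follow (10). By Lemma 9, the block remains a nonnegative multiple of $-\alpha_s$ through $I_{k+1}$. On $I_{k+1}$ the multiple is at least $\eta/(3\beta)$, because $\tau/2\ge1/\beta$.

Different good times use orthogonal blocks. Thus (7) gives, for $k\ge2$,
$$\underline y_{k+1}^2\ge\frac{\eta^2}{9\beta^2}\,c^2\kappa^2\delta^2\,\frac{c_1\tau}8\min\{\underline y_k,Y\}^2=4\min\{\underline y_k,Y\}^2,$$
where we now fix $C_1=288/(c^2\kappa^2c_1)$.

The interval in the hypothesis contains some $I_k$ with $2\le k\le M/2+5$. Since $2^{M/2-6}n^{-10}\ge n\ge Y$, we obtain $\underline y_{M-1}\ge Y$ and $\underline y_M\ge Y$.

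For a good $s\in J_{M-1}$, the time average of block $i_s$ has norm at least $\frac\tau T\cdot\frac\eta{3\beta}\|\alpha_s\|$. Summing squares over these blocks proves the last claim. ∎

### D.3 Stability

**Proof of the lower bound in Theorem 2.** Take $N=2n$ and the balanced dataset with losses $f_1,\dots,f_n$. Its neighbour replaces $f_1$ by $f_1-cy_{[0]}$.

These losses are convex and $1$-smooth by Lemma 6. Since $\mu|z_t|\le2$, their gradients have norm at most $1$ at all of the finitely many possible iterates. Lemma 5 replaces them by losses that satisfy Assumption 1 and generate the same runs.

On the first dataset, $y_t=0$ for all $t$. On the second, let $s_0$ be the first time position $1$ is used. Membership in the initial batch gives the seed $E_0^u=-c/B$, and each draw adds $-c\beta$ to $E^u_t$. By linearity of (10) and Lemma 9, on $\mathcal E$ the responses to these impulses all have the same sign until time $s_0+4\tau$.

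If $s_0\le T/2$, the seed is therefore at least $\frac{c\eta}{3\beta}\min\{\beta,1/B\}\ge n^{-10}$ on the interval required by Lemma 10. Hence $\|y_T\|\ge Y$ on $\mathcal E\cap\{s_0\le T/2\}$. This event has probability at least
$$\max\Big\{\frac Bn,\ 1-\Big(1-\frac1n\Big)^{\lfloor T/2\rfloor}\Big\}-\frac1n\gtrsim p.$$
Thus $\mathrm{Stab}\gtrsim pY$. Combine this with (3) and (6). ∎

### D.4 Generalization Error and Excess Risk

Let identities be uniform on $[N]$, with $N=2n^6$. We use one copy $y^V$ of $y$ for every $V\subseteq[N]$, and arrange that only the copy named by the samples read early in the run is amplified. We add *marks* $m\in\mathbb R^N$ and a *timer* $w\in\mathbb R$, and put
$$\hat f_i=c\Big[\frac{\mu z^2}2+b_iz+h(\phi_i)-2\phi_i+\sum_VA_i(z,\phi,y^V)+\frac{\|m\|^2}{2n}-m_i+P_i\Big].$$
Let $y^{-i}=(y^V)_{V\not\ni i}$ and $\mathcal K=\{(y,w):c\|y\|/2\le c\eta T-w\}$. The penalty is
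$$P_i=-w+\kappa\,h\big(\operatorname{dist}((y^{-i},w),\mathcal K)\big)\quad\text{for Theorem 3},\qquad P_i=h(\|y^{-i}\|)\quad\text{for Theorem 4}.$$
Both penalties are convex and $1$-smooth.

**Selecting one copy.** The marks obey $m_{t+1}=(1-c\eta/n)m_t+c\eta\pi_t$. Here $\pi_0$ is the uniform distribution on the initial batch, and $\pi_t=a\pi_{t-1}+\beta\mathbf 1_{\{i_t\}}$. Three facts follow:

- the support of $m_t$ is the set of identities used before time $t$;
- every nonzero mark is at least $0.9c\eta/n$;
- the *mass* $\sum_im_{t,i}$ depends only on $t$, with increments in $[0.9c\eta,c\eta]$.

Let $t_0=\lfloor T/4\rfloor$. At points whose mass is that of time $t_0$, modify every gradient $\nabla\hat f_i$ by adding $n^{-9}$ in the seed coordinate of the copy $V=\operatorname{supp}m$.

Run STORM with these modified gradients on a dataset of distinct identities. All copies other than $V=\operatorname{supp}m_{t_0}$ stay zero, and we write $y=y^V$. The added term enters $v_{t_0}$ and is removed by the correction at the next step. All blocks vanish through time $t_0+1$, so the seed has
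$$u_{t_0+1}=-\eta n^{-9},\qquad E^u_{t_0+1}=0.$$
By Lemma 9, on $\mathcal E$ the run without the $h$-term of the penalty satisfies the hypothesis of Lemma 10. Lemmas 7 and 8 remain valid with the penalty, since it does not involve $z$ or $\phi$ and its $y$-gradient is a multiple of $y$.

**Lemma 11.** Let $\mathcal P$ be the finite set of all iterates $x_0,\dots,x_T$ and averages $\bar x$ of these runs, over all datasets of distinct identities and all sampled positions. There are losses satisfying Assumption 1 that have the values $\hat f_i$ and the modified gradients on $\mathcal P$.

*Proof.* On $\mathcal P$ we have $\mu|z|\le2$ and $\|m\|\le n$, so all modified gradients have norm at most $1$. The recursion then gives $\|v_t\|\le2/\beta$, and all points of $\mathcal P$ have norm at most $2n$. It remains to check (5).

First omit the modification. At any two points of $\mathcal P$, at most two copies are nonzero in total. Deleting the other terms $A_i$ changes neither the values nor the gradients there. By Lemma 6, what remains is convex and $13c$-smooth, so (5) holds. Since the marks appear in a separate summand, (5) holds with slack at least $\frac c{4n}\|m-m'\|^2$.

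Now include the modification. If neither point is modified, nothing changes. If both are modified in the same copy, their seeds are both zero, and again (5) is unchanged.

In every other case, the two mark vectors have different supports at time $t_0$, or their masses differ by at least $0.9c\eta$. This includes the averages, whose mass is at least $0.45c\eta T$. Each mark vector has at most $n$ nonzero entries, so $\|m-m'\|\ge0.9c\eta/n\ge n^{-2}$. The slack is then $\Omega(n^{-5})$, while the modification changes (5) by $O(n^{-8})$. Apply Lemma 5. ∎

From now on we use the losses of Lemma 11. They vanish at $0$, and Lemma 1 gives $\|x_{t+1}-x_t\|\le\eta$ on every dataset. Let $\mathcal G$ be the event that the identities are distinct, the dataset is balanced, and $\mathcal E$ holds. Then $\mathbb P(\mathcal G^c)\le2/n$.

**Proof of the lower bound in Theorem 3.**

*Step 1: the penalty acts too late to shrink $y$.* Work on $\mathcal G$, and let $t_*$ be the first time that $(y_t,w_t)\notin\mathcal K$. Through time $t_*$, the iterates are those of the run without the $h$-term, and $w_t=c\eta t$. That run has $y_T\ne0$, so $t_*\le T$.

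By definition, $\|y_{t_*}\|>2\eta(T-t_*)$. We also have $\|y_{t_*}\|\ge Y$. This follows from Lemma 10 if $t_*\in I_M$, and from $2\eta\tau\ge Y$ otherwise. Steps have length at most $\eta$, so
$$\|y_T\|\ge\|y_{t_*}\|/2\ge\max\{Y/2,\ \eta(T-t_*)\}.$$

The $h$-term adds at most $c\kappa(\beta+\eta)$ per step to the timer's estimator. This estimator therefore stays within $2c\kappa$ of $-c$, and $|w_T-c\eta T|\le2c\kappa\|y_T\|$. At $x_T$, the distance in $P_i$ is thus at most $2c\kappa\|y_T\|$ for $i\in V$, and at least $c\|y_T\|/4$ for $i\notin V$. The two corresponding values of the penalty satisfy
$$P_{\rm out}-P_{\rm in}\gtrsim h(\|y_T\|).$$

*Step 2: the gap on $\mathcal G$.* Apart from $b_iz$ and $P_i$, the part of $\hat f_i/c$ that depends on $i$ is
$$L_i=h(\phi_i)-2\phi_i-m_i+h(\|y_{[i]}\|)+\kappa\rho^2\Psi(\cdots).$$
It vanishes for $i\notin S$. Flags and marks are nonnegative, and at most $T$ blocks are nonzero. Therefore
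$$\sum_{i\in S}L_i\le2\sqrt T\,h(\|y_T\|)+O(\eta T).$$
With $\bar b=\frac1n\sum_j(b_{\nu_j}-\mathbb Eb_\nu)$, we have
$$F(x_T)-F_S(x_T)=c\Big(1-\frac nN\Big)\Big[\frac{|V|}n(P_{\rm out}-P_{\rm in})-\frac1n\sum_{i\in S}L_i\Big]-c\bar bz_T.$$
The set $V$ contains the initial batch and, by (7), $\Omega(T)$ distinct draws. Hence $|V|\gtrsim pn\ge T$, which absorbs the $\sqrt T$ term. Outside $\mathcal G$, both the gap and $\bar bz_T$ are $O(\eta T)$. It follows that
$$\mathbb E[F(x_T)-F_S(x_T)]\ge\Omega\big(p\,h(Y)\big)-O(\eta T/n)-c\,\mathbb E[\bar bz_T].\tag{11}$$

*Step 3: the clock term.* Under Clock II, $\bar b=0$. Under Clock I, unused positions contribute zero to $\mathbb E[\bar bz_T]$. We may therefore replace $\bar b$ by $\bar b_U=\frac1n\sum_{j\in U}b_{\nu_j}$, where $U$ is the set of used positions. Note that $\mathbb E\bar b_U^2\le p/n$.

The variable $z_T^*$ from Lemma 8 is defined for every dataset and is $O(\eta T)$. It is a linear combination of the signs, with nonpositive coefficients that depend only on the sampled positions. Hence $\mathbb E[\bar b_Uz^*_T]\le0$.

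On $\mathcal G$, equation (8) gives
$$|z_T-z_T^*|\lesssim Q\rho\,\frac\eta\beta\lesssim\frac{\Lambda\eta^2}{\beta^{3/2}}\le\Lambda\Delta\lesssim\Lambda^{3/2}Y.$$
Thus $\mathbb E[\bar bz_T]\lesssim\Lambda^{3/2}Y\sqrt{p/n}+\eta T/n$.

If $Y\le1$, the first term is at most $\Lambda^3pY^2/(\eta T)+\eta T/n\le pY^2/C_0+\eta T/n$. If $Y>1$, it is at most $pY/\sqrt{C_0}$, because $pn\ge T\ge C_0\Lambda^3$. In both cases (11) becomes
$$\mathrm{Gen}\ge\Omega\big(p\,h(Y)\big)-O(\eta T/n).$$
Combine this with (3) and $h(Y)\gtrsim\min\{\Delta,\Delta^2\}/\Lambda$. ∎

**Proof of the lower bound in Theorem 4.** Use Clock I and $P_i=h(\|y^{-i}\|)$. Since $B=n$, we have $V=S$ on datasets of distinct identities. The penalty therefore never affects training. By Lemma 10 and (6), the $y$-component $\bar y$ of $\bar x$ satisfies $\|\bar y\|\gtrsim Y/\Lambda\asymp D$ on $\mathcal G$.

Let $F_0$ be the average of $\hat f_i$ over $i\in[N]$, with the penalty and all copies other than $V$ removed. This function is convex, with $F_0(0)=0$ and $\|\nabla F_0(0)\|\le N^{-1/2}$. On every dataset of distinct identities,
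$$F(\bar x)=F_0(\bar x)+c\Big(1-\frac nN\Big)h(\|\bar y\|)\ge\frac c2h(\|\bar y\|)-\frac{\eta T}{\sqrt N}.$$
The remaining datasets have probability at most $n^2/N$, and on them $F(\bar x)\ge-\eta T$. Since $F(0)=0$ and $N=2n^6$, taking expectations gives
$$\mathbb EF(\bar x)-F(0)\ge\Omega\big(\min\{D,D^2\}\big)-\frac1n.\qquad∎$$
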